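\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\Tr}{Trace}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{reptheorem}{Theorem}
\newtheorem{repcorollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Linear Telescoping Proof of Convergence for\\ Givens Coordinate Descent on Rotation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Givens coordinate descent (GCD) learns a matrix in $SO(n)$ by rotating $n/2$ disjoint coordinate planes at a time. Jiang et al.\ (2022) give an explicit $O(1/k)$ bound for its randomized version on geodesically convex objectives. The usual proof of such a bound relates both the progress and the optimality gap to the norm of the gradient, applies Jensen's inequality, and solves a quadratic recurrence. In this paper we obtain the bound from one substitution and one telescoping sum. We compare the actual step with an unbiased trial step toward the minimizer, which yields an inequality that is linear in the gap. The proof needs no auxiliary lemma and never estimates the gradient norm. It recovers the full bound, including its dependence on the initial gap, and a second trial step gives the bound for the greedy and steepest versions.
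\end{abstract}

\section{Introduction}

Rotation matrices are used in embedding indexes to align the data with the subspaces of a product quantizer. When the embeddings are trained together with the index, the rotation has to be updated often, and it has to remain orthogonal. For this purpose \citet{jiang2022} proposed Givens coordinate descent, which pairs up the $n$ axes and takes a gradient step in each of the resulting planes.

Their main theorem concerns GCD-R, in which the pairing is random. For an objective $\cL$ that is $\eta$-smooth and geodesically convex on the initial level set, with minimizer $G^*$, it reads
\begin{equation}\label{eq:target}
\E\,\cL(G_k)-\cL(G^*)\le
\frac{1}{k\,(D_n^2(n-1)\eta)^{-1}+(\cL(G_0)-\cL(G^*))^{-1}},
\qquad D_n=n\pi .
\end{equation}
The expectation appears in their proof, although not in their statement, and Section~\ref{sec:examples} shows that it is needed. Our aim is a simpler proof of \eqref{eq:target}.

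\subsection{Existing Convergence Proofs}

We group the closest arguments by technique.

\textbf{Gradient Norm Arguments} for randomized coordinate descent follow \citet{nesterov2012}. The simplest proof of \eqref{eq:target} that we know from earlier work is the version of \citet[Theorem~1]{wright2015}, transcribed to $SO(n)$. It has four stages: a) bound the expected decrease from below by the squared gradient norm; b) bound the gradient norm from below by the gap, using convexity and Cauchy--Schwarz; c) move the expectation inside the square by Jensen's inequality; d) solve the resulting quadratic recurrence by taking reciprocals and using monotonicity. \citet{jiang2022} take this route, quoting \citet{beck2013} for the last stage. Gradient norm estimates also underlie the manifold analyses of \citet{shalit2014}, \citet{gutman2023} and \citet{han2024}.

\textbf{Comparison Arguments} use the fact that a gradient step minimizes a quadratic model, and test the model on the segment toward the optimum. We take this idea from \citet[Lemma~3]{richtarik2014}, who then optimize over the segment and return to stages c) and d). Linear recurrences with a free parameter, like the one we obtain, are familiar from Frank--Wolfe and primal-dual coordinate methods \citep{lacoste2013,dunner2016}.

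\textbf{Potential Functions} replace a recurrence by a telescoping sum. Our weights are a shifted form of the weights $k(k+1)$ of \citet[Section~3.1]{bansal2017}. Their proof treats deterministic Euclidean gradient descent, retains stages a) and b), and maximizes over the gradient norm. Potentials that contain the squared distance to the optimum also handle coordinate descent \citep{taylor2019}, but they rely on a Euclidean expansion of that distance, which on $SO(n)$ would have to be replaced by a curvature comparison.

\subsection{Our Contributions}

The comparison and the quadratic weights are thus known devices. What we add is the following.
\begin{itemize}
\item For the main theorem, we combine them so that stages a)--d) are not needed. A trial step whose mean points at $G^*$ lets convexity be applied directly, and the result is linear in the gap. Shifting the weights then produces exactly the form \eqref{eq:target}. The whole proof is the three paragraphs of Appendix~\ref{app:main}.
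\item For the constant, we note that $D_n^2$ can be replaced by $2n\pi^2$, which is smaller by a factor $n/2$.
\item For individual runs, we show that \eqref{eq:target} holds without expectation for the greedy and steepest rules, and almost surely for all large $k$ for the random rule.
\end{itemize}

\section{Method}

\subsection{Givens Rotation}

As in \citet{jiang2022}, $n\ge2$ is even. The space $\so(n)$ of antisymmetric matrices carries the Frobenius inner product, with orthonormal basis
\[
B_{ij}=(e_je_i^\top-e_ie_j^\top)/\sqrt2,\qquad 1\le i<j\le n .
\]
We write $u_{ij}=\langle u,B_{ij}\rangle$. The Givens rotation of the $(i,j)$ plane is $R_{ij}(\theta)=\exp(\sqrt2\,\theta B_{ij})$.

\begin{definition}
For differentiable $\cL:SO(n)\to\R$, the \textbf{gradient} $\nabla\cL(G)\in\so(n)$ is determined by
$\langle\nabla\cL(G),u\rangle=\frac{d}{d\tau}\big|_{\tau=0}\cL(G\exp(\tau u))$ for all $u\in\so(n)$.
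\end{definition}

\begin{definition}
The \textbf{distance} $d(G,H)$ is the least norm of a $v\in\so(n)$ with $G\exp(v)=H$. For a $v$ of least norm, $\tau\mapsto G\exp(\tau v)$, $0\le\tau\le1$, is a \textbf{shortest geodesic} from $G$ to $H$.
\end{definition}

In a suitable orthonormal basis, $G^\top H$ consists of $n/2$ planar rotations with angles $\theta_\ell\in[-\pi,\pi]$. Taking the logarithm of each block shows that
\begin{equation}\label{eq:diam}
d(G,H)^2\le 2\sum_{\ell}\theta_\ell^2\le n\pi^2 .
\end{equation}

\subsection{Block Coordinate Descent Algorithm}

At iteration $k$ the algorithm selects a perfect matching $M_k$ of $\{1,\dots,n\}$. Let $V_k$ be the span of the $B_{ij}$ with $\{i,j\}\in M_k$, and let $P_k$ be the orthogonal projection onto $V_k$. With $g=\nabla\cL(G_k)$ and learning rate $1/\eta$, the update is
\begin{equation}\label{eq:update}
G_{k+1}=G_k\exp(-P_kg/\eta)
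=G_k\prod_{\{i,j\}\in M_k}R_{ij}\Big(-\frac{g_{ij}}{\sqrt2\,\eta}\Big).
\end{equation}
The two expressions agree because the $B_{ij}$ of disjoint pairs commute. There are three selection rules.
\begin{itemize}
\item \textbf{GCD-R} draws $M_k$ uniformly, independently of the past.
\item \textbf{GCD-G} repeatedly adds the pair of unused axes with the largest $g_{ij}^2$.
\item \textbf{GCD-S} takes a matching with the largest sum of the $g_{ij}^2$.
\end{itemize}

\subsection{Convergence Analysis}\label{sec:convergence}

Let $S=\{G_0\}\cup\{G\in SO(n):\cL(G)<\cL(G_0)\}$.

\begin{assumption}\label{ass:convex}
$\cL$ has a unique global minimizer $G^*$, and for each $G\in S$ it is convex along some shortest geodesic from $G$ to $G^*$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
There is $\eta>0$ such that, for all $G\in S$ and $u\in\so(n)$,
\[
\cL(G\exp(u))\le\cL(G)+\langle\nabla\cL(G),u\rangle+\frac\eta2\|u\|^2 .
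\]
\end{assumption}

These are the hypotheses used in the proof of \citet{jiang2022}, with convexity required only toward $G^*$. That paper defines the level set by a strict inequality but also applies both hypotheses at $G_0$. We have therefore put $G_0$ into $S$; Section~\ref{sec:examples} shows that it cannot be left out.

If $G_0=G^*$ the iterates never move, so we suppose $G_0\ne G^*$. Write
\[
\Delta_k=\cL(G_k)-\cL(G^*),\qquad \rho=\sup_{G\in S}d(G,G^*).
\]
The next two results are proved in full in Appendices~\ref{app:main} and~\ref{app:path}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, for every $C\ge2(n-1)\eta\rho^2$ and $k\ge0$, GCD-R satisfies
\[
\E\Delta_k\le\frac{1}{k/C+1/\Delta_0}.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{corollary}\label{cor:path}
Under the same assumptions, GCD-G and GCD-S satisfy \eqref{eq:target} without expectation for every $k$. For GCD-R, almost surely $k\Delta_k\to0$, and so \eqref{eq:target} holds without expectation for all sufficiently large $k$.
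\end{corollary}

\section{Examples}\label{sec:examples}

Two examples explain our reading of the original statement. Neither is used in the proofs.

\textbf{The Expectation.}
Let $n\ge4$ and $\cL(G)=n-\Tr G$. Along $H=G\exp(\tau u)$, the second derivative of $\cL$ is $\langle u,Hu\rangle\le\|u\|^2$, with equality at $H=I$. Hence Assumption~\ref{ass:smooth} holds with $\eta=1$, and $\cL$ is convex on a small geodesically convex ball around its unique minimizer $I$. Take $G_0=R_{12}(\theta)$ with $\theta>0$ so small that $S$ lies in this ball. The gradient at $G_0$ is a multiple of $B_{12}$. With probability $(\frac{n-2}{n-1})^k>0$, the first $k$ matchings all miss $\{1,2\}$, and then $\Delta_k=\Delta_0$. For $k\ge1$ this exceeds the right side of \eqref{eq:target}.

\textbf{The Starting Point.}
Let $n=2$, $\cL(R_{12}(\theta))=(1+\cos\theta)(\frac34-\cos\theta)$ and $G_0=R_{12}(\pi)$. The strict level set is the arc $\cos\theta>\frac34$, on which the second derivative $\frac14\cos\theta+2\cos2\theta$ is positive. Both assumptions hold on this arc for large $\eta$. However, $G_0$ is a critical point, so the algorithm stays there.

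\section{Conclusion}

We have proved the convergence theorem for Givens coordinate descent by testing each step against one unbiased trial step and summing the resulting linear inequalities. Of the random matching, the proof uses only that each pair occurs with probability $1/(n-1)$. Of the geometry of $SO(n)$, it uses only the distance bound \eqref{eq:diam}. The same comparison covers the greedy and steepest rules.

\appendix

\section{Convergence in Expectation}\label{app:main}

\begin{reptheorem}
Under Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, for every $C\ge2(n-1)\eta\rho^2$ and $k\ge0$, GCD-R satisfies
$\E\Delta_k\le1/(k/C+1/\Delta_0)$. In particular, \eqref{eq:target} holds.
\end{reptheorem}

\begin{proof}
Suppose $G_k\in S$ and let $g=\nabla\cL(G_k)$. The step $-P_kg/\eta$ is the unique minimizer of $\langle g,u\rangle+\frac\eta2\|u\|^2$ over $u\in V_k$. So Assumption~\ref{ass:smooth} gives
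\begin{equation}\label{eq:compare}
\Delta_{k+1}\le\Delta_k+\langle g,u\rangle+\frac\eta2\|u\|^2
\qquad\text{for every }u\in V_k,
\end{equation}
strictly unless $u$ is that step. Taking $u=0$, either $G_{k+1}=G_k$ or the loss drops. Thus all iterates lie in $S$.

Given $G_k$, let $G_k\exp(\tau v)$ be the geodesic of Assumption~\ref{ass:convex}. Then $\|v\|\le\rho$, and $\langle g,v\rangle\le-\Delta_k$ by convexity. The partner of each axis in $M_k$ is uniform among the other $n-1$ axes. Hence $w=(n-1)P_kv$ has conditional mean $v$, and $\|w\|^2$ has conditional mean $(n-1)\|v\|^2\le C/(2\eta)$. Substituting $u=sw$ in \eqref{eq:compare} and taking expectations,
\begin{equation}\label{eq:linear}
\E\Delta_{k+1}\le(1-s)\,\E\Delta_k+\frac{Cs^2}{4}
\qquad\text{for every }s\ge0 .
\end{equation}

Let $t_k=k+C/\Delta_0$ for $k\ge-1$. Take $s=2/t_{k+1}$ and multiply \eqref{eq:linear} by $t_kt_{k+1}>0$. Since $t_{k+1}-2=t_{k-1}$ and $t_k<t_{k+1}$,
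\[
t_kt_{k+1}\,\E\Delta_{k+1}\le t_{k-1}t_k\,\E\Delta_k+C .
\]
This telescopes, and since $t_0\Delta_0=C$,
\[
t_{k-1}t_k\,\E\Delta_k\le t_{-1}C+kC=t_{k-1}C .
\]
For $k\ge1$ we have $t_{k-1}>0$, so $\E\Delta_k\le C/t_k$. This is the stated bound, which is an equality at $k=0$. Finally, $2\rho^2\le2n\pi^2\le D_n^2$ by \eqref{eq:diam}, so we may take $C=D_n^2(n-1)\eta$, which gives \eqref{eq:target}.
\end{proof}

\section{Convergence of Individual Runs}\label{app:path}

This section is not needed for Theorem~\ref{thm:main}. It uses the classical observation that the best coordinate does at least as well as an average one \citep{nesterov2012}. For Euclidean coordinate descent, an $o(1/k)$ rate in expectation is due to \citet{lee2019}.

\begin{repcorollary}
Under Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, GCD-G and GCD-S satisfy \eqref{eq:target} without expectation for every $k$. For GCD-R, almost surely $k\Delta_k\to0$, and so \eqref{eq:target} holds without expectation for all sufficiently large $k$.
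\end{repcorollary}

\begin{proof}
Let $N=\binom n2$ and $C=2N\eta\rho^2$. By \eqref{eq:diam}, $C\le D_n^2(n-1)\eta$. Call step $k$ \emph{good} if $\|P_kg\|\ge\max_{i<j}|g_{ij}|$, where $g=\nabla\cL(G_k)$, and let $b_k$ count the good steps among the first $k$. We claim that, for any sequence of matchings,
\begin{equation}\label{eq:path}
\Delta_k\le\frac{1}{b_k/C+1/\Delta_0}.
\end{equation}

The first paragraph of the previous proof applies to any matchings, so the iterates lie in $S$ and the gap never increases. The minimum of $\langle g,u\rangle+\frac\eta2\|u\|^2$ is $-\|P_kg\|^2/(2\eta)$ on $V_k$, and $-g_{ij}^2/(2\eta)$ on the line $\R B_{ij}$. At a good step, \eqref{eq:compare} therefore holds on all $N$ of these lines. With $v$ as before, average it over the trial steps $u=sNv_{ij}B_{ij}$ to obtain, for $s\ge0$,
\[
\Delta_{k+1}\le\Delta_k+s\langle g,v\rangle+\frac{\eta s^2N}{2}\|v\|^2
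\le(1-s)\Delta_k+\frac{Cs^2}{4}.
\]
Let $a_m$ be the gap just after the $m$-th good step, with $a_0=\Delta_0$. By monotonicity of the gap, $a_{m+1}\le(1-s)a_m+Cs^2/4$ for $0\le s\le1$. Assumption~\ref{ass:smooth} at $G^*$, where the gradient vanishes, gives $\Delta_0\le\eta\rho^2/2\le C$. So with $t_m=m+C/\Delta_0$, the choice $s=2/t_{m+1}$ is at most $1$. The telescoping sum above yields $a_m\le C/t_m$, and \eqref{eq:path} follows from $\Delta_k\le a_{b_k}$.

Every step of GCD-G is good, because its first pair maximizes $|g_{ij}|$. Every step of GCD-S is good, because its $\|P_kg\|$ is at least that of the greedy matching at the same point. For both rules $b_k=k$, which proves the first assertion.

For GCD-R, choose at each iterate a pair maximizing $|g_{ij}|$, breaking ties by a fixed rule. Given the past, $M_k$ contains this pair with probability exactly $1/(n-1)$. These events are therefore independent, and the strong law of large numbers gives $\liminf b_k/k\ge1/(n-1)$ almost surely. Fix such a run. By \eqref{eq:path}, $\Delta_k\to0$. If the run reaches $G^*$ we are done. Otherwise put
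\[
\rho_K=\sup\{d(G,G^*):\cL(G)\le\cL(G_K)\},
\]
which tends to $0$ because $SO(n)$ is compact and the minimizer is unique. Both assumptions remain valid with $G_K$ as the starting point, so \eqref{eq:path} applied from $G_K$ gives
\[
\limsup_{k\to\infty}k\Delta_k\le2N(n-1)\eta\rho_K^2 .
\]
Letting $K\to\infty$ shows $k\Delta_k\to0$. The last assertion follows because $k$ times the right side of \eqref{eq:target} has a positive limit.
\end{proof}

\end{document}
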